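\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\NN}{{\mathbb N}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\bP}{{\bf P}}
\newcommand{\bQ}{{\bf Q}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\B}{{\mathcal B}}
\newcommand{\I}{{\mathcal I}}
\newcommand{\R}{{\mathcal R}}
\newcommand{\T}{{\mathcal T}}
\newcommand{\aS}{{\mathcal S}^{\downarrow}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Med}{\operatorname{Med}}
\newcommand{\dtv}{d_{\rm TV}}

\title[Fastest convergence of Bayesian estimators]{The fastest convergence of posterior means and medians for the Poisson-Dirichlet Process with positive discount}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
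On an exchangeable random partition, the posterior means of an integrable function of the species proportions form a martingale converging to that function. We study how fast this convergence can be, in probability, when the prior is the Poisson-Dirichlet Process with discount $0<\alpha<1$ and the function has an absolutely continuous prior law. Suppose the function has a finite moment of some order larger than one. Then, for every $\gamma>\alpha/(1+4\alpha)$, the error of the posterior mean after $n$ observations exceeds $\exp(-n^\gamma)$ with probability tending to one. For arbitrary estimators, and with no moment assumption, the number of correct digits is at most of order $n^{\alpha/(1+3\alpha)}$. We construct a uniformly distributed function whose posterior mean attains the first exponent and whose posterior median attains the second. So both exponents are optimal, and the posterior mean cannot reach the fastest rate allowed by the sample.
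\end{abstract}

\maketitle

\noindent {\bf AMS Classification Number:} 60G09, 62B10, 62F15, 62G20

\section{Introduction}
\label{sec1}

A diversity index is a function $G$ of the ranked proportions $S=(S(i):i\in\NN)$ of the species in a population. When the Poisson-Dirichlet Process PDP$(\alpha,\theta)$ is the prior of $S$, posterior moments are known for several indexes: see \cite{archer} for the Shannon entropy, \cite{cerquetti} for the Tsallis indexes and \cite{bissiri} for the Gini index. A result covering all indexes is Proposition 1 of Mart\'inez \cite{martinez}, which extends \cite{martinez2} and goes back to the method of Doob \cite{doob}. Let $\B_n$ be the $\sigma$-field generated by the partition of the first $n$ individuals into species. For every prior and every integrable $G$, the martingale
$$
Z_n=E(G\,|\,\B_n)
$$
converges to $G$ a.s. and in $L^1$. No rate is given there. It is known from \cite{antos} that the estimation of a function of a discrete distribution can be arbitrarily slow. We look in the other direction and ask for the strongest rate that could be added to the result of \cite{martinez}, when $G$ is chosen as favorably as possible.

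\medskip

Throughout, the prior is PDP$(\alpha,\theta)$ with $0<\alpha<1$ and $\theta>-\alpha$, and $\bP$ is the joint law of $S$ and the sample. Constant functions must be excluded, and we assume that {\it $G$ has a density}, meaning that the law of $G(S)$ is absolutely continuous. All our rates are rates in probability.

\medskip

Our main lower bound is Proposition \ref{prop2} in Section \ref{sec4}. If $G$ has a density and $E|G|^p<\infty$ for some $p>1$, then
\begin{equation}
\label{equ1}
\bP\big(|Z_n-G|\le e^{-n^\gamma}\big)\to 0\quad\hbox{for every }\gamma>\frac{\alpha}{1+4\alpha}.
\end{equation}
Before it, in Proposition \ref{prop1} in Section \ref{sec3}, we treat arbitrary estimators $T_n$. If $G$ has a density, then
\begin{equation}
\label{equ2}
\bP\big(|T_n-G|\le e^{-r_n}\big)\to 0\quad\hbox{whenever } r_n/n^{\alpha/(1+3\alpha)}\to\infty.
\end{equation}

In Proposition \ref{prop3} in Section \ref{sec5} we show that neither exponent can be lowered. We construct one function $G$, uniformly distributed on $[0,1]$, with the following two properties. The error of its posterior mean is at most $e^{-r_n}$, with probability tending to one, for every $r_n=o(n^{\alpha/(1+4\alpha)})$. The same holds for its posterior median for every $r_n=o(n^{\alpha/(1+3\alpha)})$. Thus the martingale of \cite{martinez} can converge faster than any power of $n$, but its best exponent is strictly smaller than that of the median.

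\medskip

The two exponents have a geometric explanation, which we give only as a guide. Near rank $K$ the numbers $\sqrt{S(i)}$ are about $K^{-1-1/(2\alpha)}$ apart, and each is observed with an error of order $n^{-1/2}$. In units of the spacing, $K$ of these errors form a vector of length $\eta=(K^{3+1/\alpha}/n)^{1/2}$. To read $K$ digits one must locate $S$ in a partition of $\RR^K$ into cells of volume $e^{-K}$. The median succeeds if one typical error does not change the cell, and a good partition achieves this when $\eta\ll1$. The mean is also affected by very unlikely errors, so a whole ball of radius $\eta$ should lie in the cell. This requires $\sqrt K\eta\ll1$. The difficulty in proving (\ref{equ1}) is that a mean might be accurate through cancellation, without the posterior being so concentrated. We deal with this in Lemma \ref{lemma6}, by continuing $Z_n$ analytically in the species counts.

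\medskip

The closest earlier bounds that we know come from universal compression. By \cite{ado, adjos}, under any prior the partition of $n$ individuals carries information at most $n^{1/3+o(1)}$ about $S$. With Fano's inequality this excludes errors $e^{-n^\gamma}$ for $\gamma>1/3$. Such a bound treats all estimators alike, while the exponents in (\ref{equ1}) and (\ref{equ2}) differ, and are smaller than $1/5$ and $1/4$ respectively.

\medskip

Several of our tools are borrowed. Expansion of small sets was used in \cite{bogdanov} to bound the number of bits on which two correlated observers can agree. The link between reproducible estimates and the isoperimetry of tilings is developed in \cite{hopkins}. The random partitions of Section \ref{sec5} are those of \cite{charikar}. See \cite{kindler} for their use in rounding, and \cite{leenaor} for the distinction between separating a pair and cutting a ball. Section \ref{sec2} collects the facts on the PDP that we take from \cite{pitman1996, pitman1997}, and reduces the sample to independent counts.

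\section{The Poisson-Dirichlet Process}
\label{sec2}

Let $\aS$ be the set of nonincreasing nonnegative sequences with sum $1$, and let $P$ be the law PDP$(\alpha,\theta)$ on $\aS$. Given $S\sim P$, the individuals choose their species independently with probabilities $S(i)$. Among the first $n$ there are $k^n$ species, with counts $\pi^n=(\pi^n(1),\dots,\pi^n(k^n))$. An estimator $T_n$ is a real $\B_n$-measurable variable. We write $G$ for $G(S)$ and $|x|$ for the Euclidean norm. The letter $C$ denotes constants that do not depend on $n$.

\subsection{Prior and posterior laws}
\label{sec2.1}

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process on $(0,\infty)$. Put $\Delta_i=\Gamma_i^{-1/\alpha}$ and $\Sigma=\sum_i\Delta_i$. We use three known facts. The first two are in \cite{pitman1997} and the third is Corollary 20 in \cite{pitman1996}.

\smallskip

{\bf F1.} One has $E\Sigma^q<\infty$ for all real $q<\alpha$. Under the probability with density proportional to $\Sigma^{-\theta}$, the sequence $(\Delta_i/\Sigma)$ has law $P$. In particular $i^{1/\alpha}S(i)$ has a.s. a finite positive limit.

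\smallskip

{\bf F2.} Let $W\sim{\rm Beta}(1-\alpha,\theta+\alpha)$ and $S'\sim{\rm PDP}(\alpha,\theta+\alpha)$ be independent. The ranking of $(W,(1-W)S')$ has law $P$, and $W$ is a size-biased pick from it. Hence $E\sum_iS(i)^q=(1-\alpha)_{q-1}/(\theta+1)_{q-1}$ for $q\in\NN$, where $(a)_q$ is the rising factorial.

\smallskip

{\bf F3.} Given $\B_n$, $S$ has the law of the ranking of $(p_1,\dots,p_{k^n},p_*S')$, where
$$
(p_1,\dots,p_{k^n},p_*)\sim{\rm Dirichlet}(\pi^n(1)-\alpha,\dots,\pi^n(k^n)-\alpha,\theta+\alpha k^n)
$$
is independent of $S'\sim{\rm PDP}(\alpha,\theta+\alpha k^n)$.

\smallskip

Given the multiset of counts, the rest of the information in $\B_n$ is a randomization independent of $S$. In a lower bound we can fix it at its most favorable value. So in Sections \ref{sec2}--\ref{sec4} an estimator is a function of the multiset of positive counts.

\subsection{A model with independent counts}
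\label{sec2.2}

Apply F1 to the sequence $S'$ in F2 and put $u=(1-W)/\Sigma$. Then $S$ is the ranking of
\begin{equation}
\label{equ3}
(1-u\Sigma,\;u\Delta_1,\;u\Delta_2,\dots).
\end{equation}
We number these species $0,1,2,\dots$ and call their counts $N_0,N_1,N_2,\dots$.

Define a second law $\bQ=\bQ_n$ as follows. The sequence $\Delta$ has its original, untilted law, and $u$ is an independent standard exponential variable. Given them, the $N_i$, $i\ge1$, are independent Poisson variables with means $nu\Delta_i$, and
$$
N_0=n-\sum_{i\ge1}N_i.
$$
So the sample size is still exactly $n$. On $\Omega=\{u\Sigma<1\}$ we define $S$ and $G$ through (\ref{equ3}). Estimators are given the value $0$ when some count is negative.

\begin{lemma}
\label{lemma1}
For events $E_n$ determined by $u$, $\Delta$ and the counts, $\bP(E_n)\to0$ if and only if $\bQ(\Omega\cap E_n)\to0$.
\end{lemma}

\begin{proof}
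Under $\bP$ and given $\Delta$, the variable $u$ has a positive density on $(0,1/\Sigma)$. So the laws of $(u,\Delta)$ under $\bP$ and under $\bQ(\cdot\,|\,\Omega)$ are equivalent, and they do not depend on $n$. Fix $(u,\Delta)\in\Omega$. The two laws of the counts differ only through the law of $n-N_0$, which is Binomial$(n,u\Sigma)$ in one case and Poisson$(nu\Sigma)$ in the other. Under both, $(n-N_0-nu\Sigma)/\sqrt n$ is tight. By Stirling's formula, on any bounded range of this variable the likelihood ratio is bounded above and below as $n\to\infty$. After integrating over $(u,\Delta)$, the logarithm of the full likelihood ratio is tight under both laws, which gives the result.
\end{proof}

Take two parameters $D,\ell\in[1,n]$ and divide $[1,\infty)$ into bins $[b_k,b_{k+1})$, where
\begin{equation}
\label{equ4}
b_0=1,\qquad b_{k+1}=b_k+\min(b_k/D,\ell).
\end{equation}
Under $\bQ$ and given $u$, the points $\sqrt{nu\Delta_i}$ form a Poisson process with intensity $2\alpha(nu)^\alpha x^{-1-2\alpha}dx$. A species $i\ge1$ is called {\it rare} if its point is smaller than $1$. Let $\Lambda$ be the discrete random element that records the number of points in each bin and, for each $j\ge1$, the number of rare species with count $j$.

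List the points in $[1,\infty)$ by going through the bins from right to left, in uniformly random order within each bin. This gives a finite vector $X=(X_i)$. From now on $N=(N_i)$ denotes the corresponding vector of counts. The following properties of $\bQ$ come directly from the Poisson structure.

\smallskip

-- Given $\Lambda$, the law $\mu=\mu_\Lambda$ of $X$ is a product measure. Each coordinate has a density proportional to $x^{-1-2\alpha}$ on its own bin.

\smallskip

-- Given $(u,\Delta,\Lambda,X)$, the vector $N$ has law $Q_X$, where $Q_x$ denotes the law of independent Poisson variables with means $x_i^2$.

\smallskip

-- Given $\Lambda$, the count $N_0$ and every estimator are functions of $N$.

\begin{lemma}
\label{lemma2}
The Shannon entropy of $\Lambda$ under $\bQ$ satisfies, for $n\ge2$,
$$
\Ent(\Lambda)\le C\big(D\log^2n+(n/\ell^2)^{\alpha/(1+2\alpha)}\big).
$$
\end{lemma}

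\begin{proof}
A nonnegative integer variable with mean at most $a$ has entropy at most $H(a)=\log(1+a)+a\log(1+1/a)$, and $H$ is increasing. We add this bound over the entries of $\Lambda$, using $Eu^\alpha\le1$.

The number of rare species with count $j$ has mean at most $Cn^\alpha/j!$, so these entries contribute $O(\log^2n)$. There are $O(D\log n)$ bins with $b_k<D\ell$, and each contributes at most $H(n^\alpha)=O(\log n)$. The $i$-th of the remaining bins has length $\ell$ and lies to the right of $i\ell$. Its mean number of points is at most $2(R/i)^{1+2\alpha}$, where $R=(n/\ell^2)^{\alpha/(1+2\alpha)}$. These bins contribute at most $R\int_0^\infty H(2t^{-1-2\alpha})dt$, and the integral is finite.
\end{proof}

\subsection{Two inequalities}
\label{sec2.3}

\begin{lemma}
\label{lemma3}
Let $\nu$ be the marginal of $\mu$ on a set of coordinates whose bins have length at most $l$. Assume $\nu(A)\le e^{-\beta}$ with $\beta\ge4$, and let $0<h\le l$. Then the set $A^h$ of points within distance $h$ of some point of $A$ satisfies
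$$
\nu(A^h)\ge\nu(A)\exp\big(h\sqrt\beta/(16\,l)\big).
$$
\end{lemma}

\begin{proof}
Since $b_{k+1}\le2b_k$, each coordinate has density at least $1/(8l)$ on its bin. By the quantile transformation, $\nu$ is the image of a standard Gaussian measure under an $8l$-Lipschitz map. Let $\Phi$ be the standard normal distribution function and write $\nu(A)=\Phi(-a)$. The Gaussian isoperimetric inequality \cite{borell, sudakov} says that the $t$-neighborhood of a set of Gaussian measure $\Phi(-a)$ has measure at least $\Phi(-a+t)$. So $\nu(A^h)\ge\Phi(-a+h/(8l))$.

From $\Phi(-y)\ge e^{-y^2}$ for $y\ge2$ we get $a\ge\sqrt\beta$. From $(\log\Phi)'(-y)\ge y$ we get $\log(\nu(A^h)/\nu(A))\ge(a-1)h/(8l)$. Finally $a-1\ge\sqrt\beta/2$.
\end{proof}

\begin{lemma}
\label{lemma4}
{\rm (i)} $\dtv(Q_x,Q_y)\le|x-y|$.

{\rm (ii)} Let $N\sim Q_x$, let $V$ be an integer vector with $|V_i|\le x_i^2/2$, and put $x_i'=(x_i^2+V_i)^{1/2}$. The total variation distance between the law of $N+V$ and $Q_{x'}$ is at most $4(\sum_iV_i^2/x_i^4)^{1/2}$.
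\end{lemma}

\begin{proof}
We use the Hellinger distance $\|\sqrt p-\sqrt q\|_2$. It dominates $\dtv$. Its square is subadditive over products and is at most the $\chi^2$ divergence. For $Q_x$ and $Q_y$ its square is $2(1-e^{-|x-y|^2/2})$, which gives (i).

Let $p_\lambda$ be the Poisson$(\lambda)$ mass function and $t=1/(\lambda+1)$. Since $p_\lambda(j-1)=jp_\lambda(j)/\lambda$,
$$
\sum_j\frac{p_\lambda(j-1)^2}{p_{\lambda+1}(j)}=e^t(1-t+t^2)\le1+et^2.
$$
So the Hellinger distance between Poisson$(\lambda)+1$ and Poisson$(\lambda+1)$ is at most $2/(\lambda+1)$. Using this $|V_i|$ times bounds the distance in coordinate $i$ by $4|V_i|/x_i^2$, and (ii) follows.
\end{proof}

\section{Lower bound for arbitrary estimators}
\label{sec3}

\subsection{Reduction to a family of small sets}
\label{sec3.1}

Fix estimators $T_n$, sequences $d=d_n\le r=r_n$ and $\eps\in(0,1)$. For $j\in\ZZ$ let $I_j=[je^{-d},(j+1)e^{-d}]$. For each value of $\Lambda$ and each $\eps'>0$, define the following subsets of the product of bins that carries $\mu$:
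\begin{align*}
A_j&=\{x:\ Q_x(|T_n-c|\le e^{-r})\ge\eps\hbox{ for some }c\in I_j\},\\
A_j^+(\eps')&=\{x:\ Q_x(T_n\in I_{j-1}\cup I_j\cup I_{j+1})\ge\eps'\}.
\end{align*}
They are relatively closed, and $A_j\subseteq A_j^+(\eps)$. A real number lies in at most four of the sets $I_{j-1}\cup I_j\cup I_{j+1}$, so
\begin{equation}
\label{equ5}
\sum_j\mu(A_j^+(\eps'))\le4/\eps'.
\end{equation}
We call $j$ {\it light} if $\mu(A_j)\le e^{-d/2}$.

\begin{lemma}
\label{lemma5}
Assume that $G$ has a density, $d\to\infty$ and $\Ent(\Lambda)=o(d)$. If
\begin{equation}
\label{equ6}
\bQ\big(\Omega\cap\{X\in A_j\hbox{ for some light }j\}\big)\to0
\end{equation}
for every $\eps\in(0,1)$, then $\bP(|T_n-G|\le e^{-r})\to0$.
\end{lemma}

\begin{proof}
There are at most $e^{d/4}$ values of $\Lambda$ having probability at least $e^{-d/4}$. By Markov's inequality, the other values have total probability at most $4\Ent(\Lambda)/d\to0$. For each value of the first kind, (\ref{equ5}) shows that at most $4e^{d/2}/\eps$ indexes $j$ are not light. The union $F_n$ of all the corresponding intervals $I_j$ is a deterministic set of Lebesgue measure at most $4e^{-d/4}/\eps$. Since $G$ has a density, $\bP(G\in F_n)\to0$, and so $\bQ(\Omega\cap\{G\in F_n\})\to0$.

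Now condition on $(u,\Delta,\Lambda,X)$ in $\Omega$. This fixes $G$, and we take $j$ with $G\in I_j$. The event $\{|T_n-G|\le e^{-r}\}$ has conditional probability less than $\eps$ unless $X\in A_j$. By the first paragraph, $j$ is light outside an event of vanishing probability. So (\ref{equ6}) gives $\limsup\bQ(\Omega\cap\{|T_n-G|\le e^{-r}\})\le\eps$. Let $\eps\to0$ and apply Lemma \ref{lemma1}.
\end{proof}

\subsection{The exponent $\alpha/(1+3\alpha)$}
\label{sec3.2}

\begin{proposition}
\label{prop1}
Let the prior be {\rm PDP}$(\alpha,\theta)$ with $0<\alpha<1$, $\theta>-\alpha$, and let $G$ have a density. If $r_n/n^{\alpha/(1+3\alpha)}\to\infty$, then every sequence of estimators satisfies $\bP(|T_n-G|\le e^{-r_n})\to0$.
\end{proposition}

\begin{proof}
Take $D=1$, $\ell^2=n^{\alpha/(1+3\alpha)}$ and $d=r$. Then $(n/\ell^2)^{\alpha/(1+2\alpha)}=\ell^2$, so Lemma \ref{lemma2} gives $\Ent(\Lambda)=O(\ell^2)=o(d)$. By Lemma \ref{lemma4}(i), the points within distance $\eps/2$ of $A_j$ belong to $A_j^+(\eps/2)$. Lemma \ref{lemma3} with $\beta=r/2$, together with (\ref{equ5}), gives
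$$
\sum_{j\ {\rm light}}\mu(A_j)\le\frac8\eps\exp\Big(-\frac{\eps\sqrt{r/2}}{32\,\ell}\Big)\to0,
$$
uniformly in the value of $\Lambda$. So (\ref{equ6}) holds.
\end{proof}

\section{Lower bound for the Bayesian posterior means}
\label{sec4}

\begin{proposition}
\label{prop2}
Let the prior be {\rm PDP}$(\alpha,\theta)$ with $0<\alpha<1$, $\theta>-\alpha$. Assume that $G$ has a density and $E|G|^p<\infty$ for some $p>1$. Then, for every $\gamma>\alpha/(1+4\alpha)$,
$$
\bP\big(|Z_n-G|\le e^{-n^\gamma}\big)\to0.
$$
\end{proposition}

The proof takes the whole section. Choose $\gamma'$ with
$$
\frac\alpha{1+4\alpha}<\gamma'<\min\Big(\gamma,\frac\alpha{1+2\alpha}\Big).
$$
Put $D=n^{\gamma'}$, so $D\le n^{1/3}$, and $\omega=\lceil n^\delta\rceil$. We take $\delta>0$ small enough that, for large $n$,
\begin{equation}
\label{equ7}
D\omega^2\le n^\gamma,\qquad\omega^9\le D^{1-\alpha},\qquad n\,\omega^{2+7/\alpha}\le D^{4+1/\alpha}.
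\end{equation}
We use the bins (\ref{equ4}) and the sets of Section \ref{sec3.1} with $T_n=Z_n$ and
$$
\ell^2=nD^{-2-1/\alpha},\qquad d=D\omega,\qquad r=D\omega^2.
$$
Lemma \ref{lemma2} gives $\Ent(\Lambda)=O(D\log^2n)=o(d)$. Since $r\le n^\gamma$, it suffices to prove (\ref{equ6}) for a fixed $\eps$. We also put
$$
m=\lfloor D/\omega^7\rfloor,\qquad\tau=\lceil1/\delta\rceil,\qquad\eps'=\eps/8^{\tau+1}.
$$

Call a sample {\it regular} if $N_0\ge n/\log n$ and the posterior mean of $|G|^p$ is at most $n$. Under $\bP$ this has probability tending to one. By Lemma \ref{lemma1} and Markov's inequality, there are $\eps_n\to0$ such that the set
$$
\R=\{x:\ |x|^2\le n,\ Q_x(\hbox{the sample is not regular})\le\eps_n\},
$$
which depends on $\Lambda$, satisfies
\begin{equation}
\label{equ8}
\bQ(\Omega\cap\{X\notin\R\})\to0.
\end{equation}
Here we used that $|X|^2\le nu\Sigma<n$ on $\Omega$.

\subsection{Extrapolation of the posterior mean}
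\label{sec4.1}

For a general estimator we could move a point of $A_j$ only by a constant distance. For the posterior mean we can move it by $\sqrt D$, provided that we change only a limited number of large coordinates.

\begin{lemma}
\label{lemma6}
For all large $n$ the following holds, for every value of $\Lambda$ and every $j$. Let $x\in A_j\cap\R$, and let $\I$ be a set of at most $m$ coordinates such that $x_i^2\ge D^3$ for $i\in\I$. If $y$ agrees with $x$ outside $\I$ and $|y-x|\le\sqrt D$, then
$$
Q_y(Z_n\in I_{j-1}\cup I_j\cup I_{j+1})\ge\eps'.
$$
\end{lemma}

\begin{proof}
Write $Z_n=Z(N)$ and let $N\sim Q_x$. Take $c\in I_j$ with $Q_x(|Z(N)-c|\le e^{-r})\ge\eps$. This event contains a regular sample, so $|c|\le n+1$. For a complex vector $U$ supported on $\I$ put
$$
\|U\|^2=\sum_{i\in\I}|U_i|^2/x_i^2,\qquad U_0=-\sum_{i\in\I}U_i.
$$
Then $|U_0|\le\sqrt n\,\|U\|$. Replacing $N$ by $N+U$ replaces $N_0$ by $N_0+U_0$.

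\medskip

{\it Step 1: analytic continuation.} Let $E^*$ be the event that the sample is regular and $N_i\ge x_i^2/2$ for all $i\in\I$. By Chebyshev's inequality, $Q_x(E^*)\ge1-\eps_n-4m/D^3\to1$.

Fix $N\in E^*$ and let $E_N$ be the expectation in the representation F3. For $i\in\I\cup\{0\}$, let $p_i$ be the Dirichlet weight of species $i$ and $a_i=N_i-\alpha$ its parameter. With $\psi=\Gamma'/\Gamma$, define
$$
L(U)=\sum_{i\in\I\cup\{0\}}U_i\big(\log p_i-\psi(a_i)\big).
$$
Let $p'$ be the exponent conjugate to $p$, and let $U$ be real with $\|U\|\le20p'\sqrt D$. For large $n$ we have $|U_i|\le a_i/2$ for all $i\in\I\cup\{0\}$. These $U_i$ add up to zero, so
$$
\log E_Ne^{L(U)}=\sum_{i\in\I\cup\{0\}}\big(\log\Gamma(a_i+U_i)-\log\Gamma(a_i)-U_i\psi(a_i)\big).
$$
Since $0<\psi'(a)\le2/a$ for $a\ge1$, each term lies between $0$ and $2U_i^2/a_i$. Also $\sum U_i^2/a_i\le C\|U\|^2\log n$. Therefore
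\begin{equation}
\label{equ9}
1\le E_Ne^{L(U)}\le e^{CD\log n}.
\end{equation}
We have $(E_N|G-c|^p)^{1/p}\le3n$. By H\"older's inequality and (\ref{equ9}), the function
$$
F(U)=E_N\big((G-c)e^{L(U)}\big)
$$
is analytic on the complex ball $\|U\|<20\sqrt D$, where it satisfies
\begin{equation}
\label{equ10}
|F(U)|\le e^{CD\log n}.
\end{equation}
If $U$ is an integer vector in this ball, the samples $N$ and $N+U$ have the same size and the same number of species. By F3, the posterior of the second is that of the first tilted by $\prod p_i^{U_i}$. So
\begin{equation}
\label{equ11}
Z(N+U)-c=F(U)\big/E_Ne^{L(U)}.
\end{equation}

\medskip

{\it Step 2: lattice directions.} Let $V_i$ be $y_i^2-x_i^2$ rounded towards zero. Since $x_i/2\le y_i\le2x_i$, we have $\|V\|\le3\sqrt D$, and then $|V_i|\le3\sqrt{Dn}<\omega^\tau$. By the two parts of Lemma \ref{lemma4},
\begin{equation}
\label{equ12}
\dtv(\hbox{law of }N+V,\;Q_y)\le4\|V\|D^{-3/2}+2(m/D^3)^{1/2}\to0.
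\end{equation}
Expand each $|V_i|$ in base $\omega$. This gives $V=\sum_{t=0}^{\tau-1}\omega^tv^t$, where the integer vectors $v^t$ satisfy $|v^t_i|<\omega$ and $v^t_iV_i\ge0$. Put $U^t=\sum_{s<t}\omega^sv^s$. Both $U^t$ and $\omega^tv^t$ have norm at most $3\sqrt D$. Moreover
\begin{equation}
\label{equ13}
r\|v^t\|\le D\omega^3(m/D^3)^{1/2}\le\omega^{-1/2}.
\end{equation}
Let $r(t)=r/(\log n)^{2t}$ and $\eps(t)=\eps/8^t$. We claim that
\begin{equation}
\label{equ14}
Q_x\big(|Z(N+U^t)-c|\le e^{-r(t)}\big)\ge\eps(t),\qquad t=0,\dots,\tau.
\end{equation}
Since $U^\tau=V$ and $r(\tau)\ge d$ for large $n$, the lemma follows from (\ref{equ12}) and (\ref{equ14}).

\medskip

{\it Step 3: interpolation.} For $t=0$, (\ref{equ14}) is the choice of $c$. Assume it holds for some $t<\tau$ and put $v=v^t$. We may suppose $v\ne0$, so $\|v\|\ge n^{-1/2}$. Call an integer $z\in[0,r]$ {\it good} if
$$
|Z(N+U^t+zv)-c|\le e^{-r(t)}.
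$$
By Lemma \ref{lemma4} and (\ref{equ13}), the laws of $N+zv$ and $N$ are within $2\omega^{-1/2}$ in total variation. So each $z$ is good with probability at least $\eps(t)/2$. Hence, with probability at least $\eps(t)/4$, the proportion of good integers is at least $\eps(t)/4$. With probability at least $\eps(t+1)$ this happens together with $E^*$. We fix such an $N$.

Let $q=\lceil r(t+1)\rceil$. As $q=o(r)$, there are distinct good integers $z_1,\dots,z_q$. Put $\rho=3\sqrt D/\|v\|\le n$. The points $z_1,\dots,z_q$ and $z^*=\omega^t$ lie in $[0,\rho]$. The function $f(z)=F(U^t+zv)$ is analytic on a neighborhood of the disc $|z|\le5\rho$, where it obeys (\ref{equ10}). By (\ref{equ9}) and (\ref{equ11}), $|f(z_i)|\le e^{CD\log n-r(t)}$.

Let $g$ be the polynomial of degree less than $q$ that interpolates $f$ at the $z_i$. The nodes are distinct integers, so Lagrange's formula gives
$$
|g(z^*)|\le q\,n^{q-1}e^{CD\log n-r(t)}.
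$$
Hermite's formula for the remainder gives
$$
|f(z^*)-g(z^*)|=\Big|\frac1{2\pi}\oint_{|w|=5\rho}\frac{f(w)}{w-z^*}\prod_{i=1}^q\frac{z^*-z_i}{w-z_i}\,dw\Big|\le2\cdot4^{-q}e^{CD\log n}.
$$
Now $q\log n=o(r(t))$ and $D\log n=o(r(t+1))$. Hence $|f(z^*)|\le e^{-r(t+1)}$ for large $n$. Since $U^t+z^*v=U^{t+1}$, (\ref{equ9}) and (\ref{equ11}) give $|Z(N+U^{t+1})-c|\le e^{-r(t+1)}$. This proves (\ref{equ14}) for $t+1$.
\end{proof}

\subsection{The exponent $\alpha/(1+4\alpha)$}
\label{sec4.2}

Lemma \ref{lemma6} moves only one group of coordinates. The next lemma, a variant of the Loomis-Whitney inequality, lets us choose the group.

\begin{lemma}
\label{lemma7}
Let $\mu=\mu_0\otimes\cdots\otimes\mu_J$ be a product of probabilities and let $\mu(A)>0$. Let $\varphi_k(x)$ be the $\mu_k$-measure of the section of $A$ obtained by fixing all components of $x$ except the $k$-th. On a subset of $A$ of measure at least $\mu(A)/2$,
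$$
\prod_{k=0}^J\varphi_k\le(2J+2)^{J+1}\mu(A).
$$
\end{lemma}

\begin{proof}
Let $g_k$ be the conditional probability of $A$ given the components $0,\dots,k$, and $g_{-1}=\mu(A)$. These are a.e. positive on $A$, and we put $0/0=0$. Neither $\varphi_k$ nor $g_{k-1}$ depends on component $k$, and $\int g_k\,d\mu_k=g_{k-1}$. So
$$
\int_A\varphi_k\,\frac{g_k}{g_{k-1}}\,d\mu\le\int\varphi_k\,d\mu=\mu(A).
$$
By Markov's inequality, on at least half of $A$ all the $J+1$ integrands are at most $2J+2$. On $A$ their product is $\prod_k\varphi_k/\mu(A)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop2}]
Let $b(i)$ be the left end of the bin of $X_i$. It is determined by $\Lambda$, it is nonincreasing in $i$, and $b(i)^2\le nu\Gamma_i^{-1/\alpha}$. Since $\inf_i\Gamma_i/i>0$ a.s., with $\bQ$-probability tending to one we have
\begin{equation}
\label{equ15}
b(i)^2\le\omega\,n\,i^{-1/\alpha}\quad\hbox{for all }i.
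\end{equation}
Fix a value of $\Lambda$ satisfying (\ref{equ15}). All the estimates below are uniform in this value.

Let $\I_0$ be the group of coordinates with $b(i)^2<D^3$. Divide the others, in order, into groups $\I_1,\dots,\I_J$ of size $m$, the last one possibly smaller. By (\ref{equ15}) and (\ref{equ7}) there are at most $(\omega n/D^3)^\alpha\le\omega D^{1+\alpha}$ such coordinates. So
$$
J=O(\omega^8D^\alpha)=O(D/\omega).
$$
By (\ref{equ4}) and (\ref{equ15}), the bins of $\I_k$ have length at most $l_k$, where
$$
l_0^2=D,\qquad l_1^2=\ell^2,\qquad l_k^2=\omega n\,((k-1)m)^{-1/\alpha}D^{-2}\quad(k\ge2).
$$
Since $\alpha<1$, the last inequality in (\ref{equ7}) gives, for all $k\ge1$,
\begin{equation}
\label{equ16}
k\,l_k^2\le C\omega^{1+7/\alpha}nD^{-2-1/\alpha}\le CD^2/\omega.
\end{equation}
Define
$$
\beta_0=D\sqrt\omega,\qquad\beta_k=D/k\quad(1\le k\le J),\qquad h_k=32\,l_k\,\beta_k^{-1/2}\log n.
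$$
Every $\beta_k$ is at least $\omega/C$, so $h_k\le l_k$ for large $n$. Also $h_0\to0$, and (\ref{equ16}) gives $h_k\le\sqrt D$ for $k\ge1$ and large $n$. Consequently, if a point of $A_j\cap\R$ is moved within its bins by at most $h_k$, in the coordinates of $\I_k$ only, it lands in $A_j^+(\eps')$. For $k=0$ this is Lemma \ref{lemma4}(i), and for $k\ge1$ it is Lemma \ref{lemma6}.

Let $j$ be light, put $A=A_j\cap\R$, and suppose $\mu(A)>0$. We have $\mu(A)\le e^{-d/2}$ and
$$
(J+1)\log(2J+2)+\sum_{k=0}^J\beta_k=o(d).
$$
Apply Lemma \ref{lemma7} to the groups $\I_0,\dots,\I_J$. On half of $A$, at least one of the inequalities $\varphi_k\le e^{-\beta_k}$ must hold. So there is a $k$ with
$$
\mu\big(A\cap\{\varphi_k\le e^{-\beta_k}\}\big)\ge\mu(A)/(2J+2).
$$
By Lemma \ref{lemma3}, enlarging by $h_k$ a section with $\varphi_k\le e^{-\beta_k}$ multiplies its measure by at least $n^2$. The enlarged sections lie in $A_j^+(\eps')$. Integrating over the other coordinates, we get
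$$
\mu(A_j^+(\eps'))\ge\frac{n^2}{2J+2}\,\mu(A)\ge n\,\mu(A_j\cap\R).
$$
By (\ref{equ5}), $\sum_{j\ {\rm light}}\mu(A_j\cap\R)\le4/(\eps'n)$. Together with (\ref{equ8}) this proves (\ref{equ6}), and Lemma \ref{lemma5} finishes the proof.
\end{proof}

\section{A function attaining both exponents}
\label{sec5}

Let $\Med_n$ be any $\B_n$-measurable choice of a posterior median of $G$.

\begin{proposition}
\label{prop3}
Let the prior be {\rm PDP}$(\alpha,\theta)$ with $0<\alpha<1$, $\theta>-\alpha$. There is a measurable $G:\aS\to[0,1]$, with $G(S)$ uniformly distributed, such that for positive sequences $(r_n)$:

{\rm (i)} if $r_n=o(n^{\alpha/(1+3\alpha)})$, then $\bP(|\Med_n-G|\le e^{-r_n})\to1$;

{\rm (ii)} if $r_n=o(n^{\alpha/(1+4\alpha)})$, then $\bP(|Z_n-G|\le e^{-r_n})\to1$.
\end{proposition}

\subsection{Posterior concentration of the spacings}
\label{sec5.1}

Let $a_1\ge a_2\ge\cdots$ be the numbers $\pi^n(i)-\alpha$ in ranked order. For $j\ge0$ define two vectors of $\RR^{2^j}$,
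$$
Y_j=\Big(\alpha i\log\frac{S(i)}{S(i+1)}\Big)_{2^j\le i<2^{j+1}},\qquad
\widehat Y_j=\Big(\alpha i\log\frac{a_i}{a_{i+1}}\Big)_{2^j\le i<2^{j+1}}.
$$
The second is defined when $k^n\ge2^{j+1}$. For $M\in\NN$, let $\T_M^n\in\B_n$ be the event that, for every $i\le n^{\alpha/(1+2\alpha)}$, one has $i\le k^n$ and
$$
M^{-1}n\,i^{-1/\alpha}\le a_i\le Mn\,i^{-1/\alpha}.
$$
Then
\begin{equation}
\label{equ17}
\lim_{M\to\infty}\liminf_{n\to\infty}\bP(\T_M^n)=1.
\end{equation}
To see this, condition on $S$ and merge the species of mass less than $1/n$ into at most $n+1$ groups of mass at most $2/n$. By Bernstein's inequality and a union bound, with probability tending to one the count of every species $i$ is within $nS(i)/2+\log^2n$ of $nS(i)$. The resulting upper and lower bounds are monotone in $i$, so they also hold for the ranked counts. Now use F1, noting that $ni^{-1/\alpha}\ge n^{2\alpha/(1+2\alpha)}$ in the range considered.

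\begin{lemma}
\label{lemma8}
For each $M$ there is $C_M\ge1$ such that the following holds for all large $n$ and all $K=2^J\le n^{\alpha/(1+3\alpha)}$. On $\T_M^n$, with posterior probability at least $1-2e^{-K}$,
$$
|Y_j-\widehat Y_j|\le C_M\eta_j\ \hbox{ for all }j<J,\qquad\hbox{where }\eta_j=\big(2^{j(2+1/\alpha)}K/n\big)^{1/2}.
$$
\end{lemma}

\begin{proof}
Put $\theta'=\theta+\alpha k^n$. By F3, under the posterior $S$ is proportional to the ranking $g^\downarrow$ of $(g_1,\dots,g_{k^n},g_*S')$. Here $g_i\sim{\rm Gamma}(a_i)$, $g_*\sim{\rm Gamma}(\theta')$ and $S'\sim{\rm PDP}(\alpha,\theta')$ are independent.

Since $x-a-a\log(x/a)\ge(\sqrt x-\sqrt a)^2$, Chernoff's bound shows that $|\sqrt{g_i}-\sqrt{a_i}|\ge t$ has probability at most $2e^{-t^2}$. Hence $E\exp((\sqrt{g_i}-\sqrt{a_i})^2/2)\le3$. Let $K^+=\lceil(16M^2)^\alpha K\rceil$. With probability at least $1-e^{-K}$,
\begin{equation}
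\label{equ18}
\sum_{i\le K^+}(\sqrt{g_i}-\sqrt{a_i})^2\le2K+2K^+\log3.
\end{equation}
On $\T_M^n$ we have $a_K\ge n^{3\alpha/(1+3\alpha)}/M$. So for large $n$ the right side of (\ref{equ18}) is at most $a_K/4$, and then $g_i\ge a_K/4$ for $i\le K$.

Next we show that the remaining atoms are smaller than $a_K/4$. For $i>K^+$ we have $a_i\le a_K/16$, so $g_i\ge a_K/4$ has probability at most $2e^{-a_K/16}$. By F2,
$$
E\sum_i(g_*S'(i))^q=\theta'(1-\alpha)_{q-1}\le\theta'q!,\qquad q\in\NN,
$$
which gives $E\sum_i(e^{g_*S'(i)/2}-1)\le\theta'$. So the probability that some atom other than $g_1,\dots,g_{K^+}$ reaches $a_K/4$ is at most $Cne^{-a_K/16}\le e^{-K}$.

Outside the two exceptional events, the $K$ largest atoms are among $g_1,\dots,g_{K^+}$. Ranking does not increase the Euclidean distance to a ranked vector, so the bound in (\ref{equ18}) also holds for $\sum_{i\le K}\big((g_i^\downarrow)^{1/2}-a_i^{1/2}\big)^2$. In particular $g_i^\downarrow\ge a_i/4$ for $i\le K$, and
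$$
|\log g_i^\downarrow-\log a_i|\le4\,\big|(g_i^\downarrow)^{1/2}-a_i^{1/2}\big|\,(Mi^{1/\alpha}/n)^{1/2}.
$$
Since $S(i)/S(i+1)=g_i^\downarrow/g_{i+1}^\downarrow$, the result follows by squaring and summing over the coordinates of $Y_j$.
\end{proof}

\subsection{Construction of the function}
\label{sec5.2}

The next lemma is the ball partition of \cite{charikar}. We include its short proof.

\begin{lemma}
\label{lemma9}
For each $k$ there is a random countable Borel partition of $\RR^k$ into cells of volume at most $e^{-k}$ with the following properties, where $C$ is an absolute constant. Two given points $y,y'$ lie in different cells with probability at most $C|y-y'|$. A given ball of radius $\eta$ meets more than one cell with probability at most $C\sqrt k\,\eta$.
\end{lemma}

\begin{proof}
Let $\rho$ be the radius of a ball of volume $e^{-k}$, so $\rho\ge\sqrt k/C$. Let centers arrive as a unit Poisson process on $\RR^k\times(0,\infty)$, the last coordinate being time. Assign each point to the first center within distance $\rho$ of it.

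The points $y,y'$ share a cell if the first center in $B(y,\rho)\cup B(y',\rho)$ falls in the intersection of these balls. The volume of their symmetric difference is at most $2|y-y'|$ times the volume of a $(k-1)$-dimensional ball of radius $\rho$. So the probability of separation is at most $2\sqrt k\,|y-y'|/\rho$.

For $\eta<\rho$, the ball $B(y,\eta)$ lies in one cell if the first center in $B(y,\rho+\eta)$ falls in $B(y,\rho-\eta)$. This fails with probability $1-((\rho-\eta)/(\rho+\eta))^k\le2k\eta/\rho$. For $\eta\ge\rho$ the last bound is trivial.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop3}]
We first fix one partition of $\RR^{2^j}$ for each $j$, to be used at all sample sizes. Let $n$ and $K=2^J$ be powers of two with $J>j$ and $n\ge K^{3+1/\alpha}$, and let $M\in\NN$. For a given partition of $\RR^{2^j}$ define
\begin{align*}
e_j&=\bP\big(\T_M^n,\ |Y_j-\widehat Y_j|\le C_M\eta_j,\ Y_j\hbox{ and }\widehat Y_j\hbox{ lie in different cells}\big),\\
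e_j'&=\bP\big(\T_M^n,\ B(\widehat Y_j,C_M\eta_j)\hbox{ meets more than one cell}\big).
\end{align*}
For the random partition of Lemma \ref{lemma9}, their means are at most $CC_M\eta_j$ and $CC_M\eta_j'$, where $\eta_j'=2^{j/2}\eta_j$. Notice that
\begin{equation}
\label{equ19}
\eta_j\le2^{j-J}(K^{3+1/\alpha}/n)^{1/2},\qquad\eta_j'\le2^{j-J}(K^{4+1/\alpha}/n)^{1/2}.
\end{equation}
Consider the sum
$$
\sum_{M\in\NN}\frac{2^{-M}}{C_M}\sum_{J>j}\Big(\sum_{n\ge K^{3+1/\alpha}}\frac{e_j}{(\eta_j)^{1/2}}+\sum_{n\ge K^{4+1/\alpha}}\frac{e_j'}{(\eta_j')^{1/2}}\Big),
$$
where $n$ runs over powers of two. By (\ref{equ19}) its mean is bounded by geometric series, uniformly in $j$. We fix a partition for which the sum is at most its mean. Then $e_j\le C2^MC_M(\eta_j)^{1/2}$ and $e_j'\le C2^MC_M(\eta_j')^{1/2}$ in the respective ranges of $n$. Using (\ref{equ19}) again, in these ranges we have
\begin{equation}
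\label{equ20}
\sum_{j<J}e_j\le C_M'(K^{3+1/\alpha}/n)^{1/4},\qquad\sum_{j<J}e_j'\le C_M'(K^{4+1/\alpha}/n)^{1/4},
\end{equation}
with $C_M'$ not depending on $n$ or $K$.

\medskip

Now we define $G$. Let $\A_J$ be the countable partition of $\aS$ generated, up to a null set, by the cells containing $Y_0,\dots,Y_{J-1}$. In the representation F1 the coordinates of the $Y_j$ are the variables $i\log(\Gamma_{i+1}/\Gamma_i)$. Before tilting they are independent standard exponentials, because the ratios $\Gamma_i/\Gamma_{i+1}$ are independent Beta$(i,1)$. Their joint density is at most $1$, so an atom of $\A_J$ has untilted probability at most $\prod_{j<J}e^{-2^j}=e^{1-K}$. Since $\theta>-\alpha$, the density $\Sigma^{-\theta}$ has a finite moment of some order larger than one. By H\"older's inequality there are $\kappa\in(0,1)$ and $C_0$ such that
$$
P(A)\le C_0e^{-\kappa K}\qquad\hbox{for all }A\in\A_J,\ K=2^J.
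$$
Assign $[0,1]$ to the whole space. Recursively, divide the interval of each atom of $\A_J$ into consecutive closed intervals, one for each atom $A\in\A_{J+1}$ contained in it, of length $P(A)$. Let $G(s)$ be the common point of the intervals of the atoms containing $s$, and put $G=0$ on the remaining null set. For every $J$, the variable $G(S)$ can be coupled to a uniform variable within distance $C_0e^{-\kappa K}$. So $G(S)$ is uniform.

\medskip

Let $\gamma=\alpha/(1+3\alpha)$ in case (i) and $\gamma=\alpha/(1+4\alpha)$ in case (ii). Choose powers of two $K=K_n$ with $K/(1+r_n)\to\infty$ and $K=o(n^\gamma)$. Let $n'$ be the largest power of two not exceeding $n$. We apply the above estimates at the sample size $n'$.

\smallskip

(i) By (\ref{equ17}), Lemma \ref{lemma8} and the first bound in (\ref{equ20}), with probability tending to one $Y_j$ and $\widehat Y_j$ lie in the same cell for all $j<J$. So there is a $\B_{n'}$-measurable interval of length at most $C_0e^{-\kappa K}$ that contains $G$ with probability tending to one. Its posterior probability given $\B_n$ then tends to one in probability. When this posterior probability exceeds $1/2$, the interval contains $\Med_n$. Since $C_0e^{-\kappa K}\le e^{-r_n}$ for large $n$, (i) follows.

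\smallskip

(ii) By (\ref{equ17}), Lemma \ref{lemma8} and the second bound in (\ref{equ20}), with probability tending to one the posterior given $\B_{n'}$ puts mass at least $1-2e^{-K}$ on a single atom of $\A_J$. On this event,
$$
E\big((Z_n-G)^2\,|\,\B_{n'}\big)\le\Var(G\,|\,\B_{n'})\le C_0^2e^{-2\kappa K}+2e^{-K}=o(e^{-2r_n}).
$$
Markov's inequality gives (ii).
\end{proof}

\subsection{Comments on the two exponents}
\label{sec5.3}

The function just constructed is bounded and has a density. So Propositions \ref{prop1}, \ref{prop2} and \ref{prop3} all apply to it, and together they give its exact exponents.

\begin{corollary}
\label{cor1}
For the prior and the function $G$ of Proposition \ref{prop3}, in probability,
$$
\frac{\log\log(1/|Z_n-G|)}{\log n}\to\frac\alpha{1+4\alpha},\qquad
\frac{\log\log(1/|\Med_n-G|)}{\log n}\to\frac\alpha{1+3\alpha}.
$$
\end{corollary}

The extremal function is built for the purpose. We do not claim that the entropy or the Gini index converge at such rates. What the example shows is that the exponents in (\ref{equ1}) and (\ref{equ2}) cannot be lowered under the stated assumptions on $G$.

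For arbitrary estimators the order $n^{\alpha/(1+3\alpha)}$ of the number of digits is exact. For posterior means our two bounds differ by a factor $n^{o(1)}$, and we do not know whether cancellation can gain a logarithmic factor. The case $\alpha=0$ is not covered here, nor is Proposition \ref{prop2} for functions that are only integrable.

\end{document}
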